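# The Price of Composition: How Independent Isotropic Blocks Lose Rank with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate whether a deep residual network can compose its layers without losing the rank of its input–output Jacobian, a tradeoff that Everett (2026) proposed from experiments and a scaling heuristic. We prove the tradeoff, at finite width and depth, for networks whose blocks are drawn independently from rotation-invariant distributions. At width $d$, the effective rank at a fixed input is $O(1+d/T)$ with high probability, where the total strain $T$ sums how far each block Jacobian is from a scaled isometry. The bound makes no assumption on the activation, gating, hidden width, normalization placement, or conditioning of the blocks. It extends to a token's own Jacobian in a causal Transformer, and to early SGD, with an additive term proportional to the number of tokens processed.

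For branches with a Gaussian down-projection and no dominant direction, $T$ can be replaced by the mean order of the gradient paths. In the ReLU feedforward network of depth $L$, the Post-Norm rank has order $1+d/L$. The Pre-Norm rank is $O(1+d/\log L)$, which is tight for $\log L\le cd^{1/3}$. For uniformly bi-Lipschitz blocks on a normalized stream, with depth below the width, $T$ can be replaced by the logarithm of the mean polynomial degree of the network function. Independence cannot be dropped: a network with shared weights keeps almost full rank while its degree grows almost exponentially with depth.

## 1 Introduction

A residual network applies a sequence of blocks $h_\ell=h_{\ell-1}+f_\ell(h_{\ell-1})$, so its input–output Jacobian is the product

$$J=(I+Df_L)\cdots(I+Df_1).$$

When the branches are small, $J$ stays near the identity and keeps its rank. Its expansion is then dominated by terms that visit few branches, and the network resembles an ensemble of shallow models (Veit et al., 2016). When the branches are large, long paths dominate and the rank collapses.

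Everett (2026) showed experimentally that the branch scale, the initialization scale and the normalization placement all move a network along this one axis. She argued that the tradeoff is intrinsic to deep networks and may limit what any architecture can gain from depth. Experiments on existing blocks cannot settle this, since a different activation, gate or normalization might escape it.

The usual theory of Jacobian spectra does not settle it either. Free probability sends the width to infinity first, and Lyapunov theory sends the depth to infinity first. The standard calculation at finite size needs each factor to be invariant under all rotations. A Pre-Norm block lacks this symmetry, because the forward pass singles out a direction in every layer. Treating these directions as a perturbation costs one unit of rank per layer, which leaves nothing once the depth reaches the width.

Our main tool is a theorem on matrix products that pays for such directions once, regardless of depth. Our contributions are as follows:

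- **We prove a rank law for independent, rotation-invariant blocks.** The effective rank is $O(1+d/T)$ at every width and depth, where $T$ is the total strain. It follows from a bound on products of arbitrary matrices, separated by random rotations that may each fix $q$ prescribed directions (Section 3).
- **We prove the tradeoff between rank and path order.** For branches with a Gaussian down-projection and no dominant direction, the rank is $O(1+d/\bar k)$, where $\bar k$ is the mean path order. The constant does not depend on the width expansion. For the ReLU network, the observed Pre-Norm plateau is a logarithmic decay (Section 4).
- **We prove a version that depends only on the function computed.** For uniformly bi-Lipschitz blocks on the sphere, with depth below the width, the effective rank times the logarithm of the mean polynomial degree is $O(d)$ (Section 5).
- **We show that independence matters.** The rank law survives SGD on $N$ tokens up to an additive $O(N)$, but it fails for a suitable network with shared weights (Section 6).

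## 2 Setup

We consider a network $F=g_L\circ\cdots\circ g_1$ acting on $t$ tokens in $\mathbb R^d$, at a fixed input. A feedforward network has $t=1$. For $t>1$ we assume the blocks are causal. Let $A_\ell$ be the $d\times d$ derivative of the last token's output from block $\ell$ with respect to its input to that block, which we assume exists almost surely. By causality, that token's input–output Jacobian is $J=A_L\cdots A_1$.

A random block $g$ is **isotropic** if $h\mapsto Og(O^\top h)$ has the same law as $g$ for every orthogonal $O$ that fixes the all-ones vector. Here $O$ acts on each token. The block is **fully isotropic** if this holds for every orthogonal $O$.

A residual block is isotropic whenever the matrices that read from and write to the stream are independent centered Gaussian or Haar matrices, and its normalizations are RMSNorm or LayerNorm with unit gain. What happens between reading and writing is unrestricted, so gated units, experts and attention are included. Different blocks may have different laws.

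For a matrix with singular values $s_1\ge\dots\ge s_d$, the effective rank (Roy and Vetterli, 2007) is

$$\operatorname{erank}=\exp\Big(-\sum_i p_i\log p_i\Big),\qquad p_i=s_i\Big/\sum_j s_j ,$$

with $\operatorname{erank}(0)=0$. We measure a single block by its **strain**

$$\omega_q(A)=\frac1d\,\min_{a\in\mathbb R}\sum_{2q<i\le d-2q}\min\big\{1,(\log s_i^2-a)^2\big\}.$$

This is a capped variance of the logarithmic spectrum, with $2q$ values discarded at each end. A zero singular value contributes one to the sum. The strain lies in $[0,1]$, is scale-invariant, and vanishes for a scaled isometry.

Throughout, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless we state what they depend on.

## 3 Strain and the Rank of a Product

One block might undo the distortion of another, so strain need not accumulate. Random orientation prevents this cancellation, even if some directions in every layer are exempt from the randomness.

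**Theorem 1.** *Let $A_1,\dots,A_L$ be arbitrary real $d\times d$ matrices, and let $E_1,\dots,E_L$ be arbitrary subspaces of dimension at most $q$. Let $U_\ell$ be independent, each uniform on the orthogonal matrices that fix $E_\ell$ pointwise. Set $T=\sum_\ell\omega_q(A_\ell)$. For every $u\ge1$, with probability at least $1-e^{-u}$,*

$$\operatorname{erank}(A_LU_L\cdots A_1U_1)\le C\Big(1+q+\frac{ud}{T}\Big).$$

The term $q$ is necessary, because the matrices could amplify a common subspace $E$ conformally. The term $d/T$ is attained in Corollary 4.

Rotating each block of an isotropic network places an independent random rotation between consecutive blocks. The forward pass reveals each rotation on only $t$ vectors, so Theorem 1 applies to what remains.

**Theorem 2 (rank law).** *Suppose the blocks are independent and isotropic, and let $T=\sum_\ell\omega_{t+1}(A_\ell)$. For every $u\ge1$, with probability at least $1-e^{-u}$,*

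$$\operatorname{erank}(J)\le C\Big(t+\frac{ud}{T}\Big).$$

To see why the law holds, consider a random $r$-dimensional subspace $V$ inside a $2r$-dimensional subspace $W$. A matrix that is not conformal on $W$ distorts the uniform distribution of $V$. We measure this by the Hellinger affinity between the distorted and uniform distributions. Each block multiplies a suitable average of the affinity by at most $\exp(-cr^3\omega/d)$. A product whose top $2r$ singular values each carry a share of order $1/r$ has average affinity at least $\exp(-Cr^2)$. The two estimates are compatible only if $r\lesssim d/T$.

The exempt directions make the distribution of $V$ nonuniform, in a way we cannot compute. However, the intersection of $V$ with their orthogonal complement is exactly uniform, and passing to this intersection can only increase the affinity. **The exempt directions therefore cost at most $2q$ dimensions inside each estimate, and this cost does not accumulate across depth.** Appendix A gives the proof.

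## 4 Path Order and Normalization Placement

We next relate strain to the path decomposition. Call a block **standard** if it has the form

$$h\mapsto h+W_{\rm down}\,\phi(h),$$

optionally followed by RMSNorm or LayerNorm with unit gain. Here $W_{\rm down}\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries and is independent of the feature map $\phi$. All scale factors and any Pre-Norm are absorbed into $\phi$, which may also depend on earlier tokens.

Let $M_\ell$ be the derivative of $\phi_\ell$ along the forward pass. The root-mean-square branch-to-skip ratio is $\rho_\ell=\|M_\ell\|_F/\sqrt d$. We call the block **$K$-spread** if $\|M_\ell\|^2\le K\rho_\ell^2$, so that no single direction dominates the branch.

Give each gradient path a weight equal to the product of $\rho_\ell^2$ over the branches it visits, following the path norms in Everett (2026). A random path then visits branch $\ell$ with probability $\rho_\ell^2/(1+\rho_\ell^2)$. We define the **mean path order**

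$$\bar k=\sum_\ell\frac{\rho_\ell^2}{1+\rho_\ell^2},$$

where the sum runs over the standard, $K$-spread blocks. Other blocks may be present and contribute zero.

**Theorem 3.** *Suppose the blocks are independent and isotropic. For every $u\ge1$, with probability at least $1-2e^{-u}$,*

$$\operatorname{erank}(J)\le C\Big(t+\frac{ud}{\bar k}\Big),$$

*where $C$ depends only on $K$.*

**A wide feedforward network of this kind can keep a fixed fraction of its rank only if its mean path order stays bounded.** With equal ratios across depth, this forces $\rho=O(1/\sqrt L)$. The constant does not depend on $m$, so no amount of width expansion removes the tradeoff.

**Corollary 4.** *Consider the feedforward network with branch $\beta W_2\,\mathrm{ReLU}(W_1\,\cdot)$, RMSNorm, hidden width $m\ge d$, independent $\mathcal N(0,\alpha^2/\text{fan-in})$ weights, and an input of norm $\sqrt d$. For Post-Norm, the network begins with a normalization. There are $c,C,d_0$, depending only on $\beta\alpha^2>0$, such that for all $d\ge d_0$ and $L\ge2$, each of the following holds with probability at least $0.99$.*

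1. *Post-Norm: $\;c(1+d/L)\le\operatorname{erank}(J)\le C(1+d/L)$.*
2. *Pre-Norm: $\;\operatorname{erank}(J)\le C(1+d/\log L)$. If $\log L\le cd^{1/3}$, then also $\operatorname{erank}(J)\ge cd/\log L$.*

The growing Pre-Norm stream gives $\rho_\ell^2\asymp1/\ell$, so the mean path order grows as $\log L$. The rank falls as its reciprocal, slowly enough to look flat over a few hundred layers. Appendix B gives the proofs.

## 5 Polynomial Degree and Functional Composition

Path order depends on how a network is written. A sequence of small linear rotations has long paths and full rank, yet it computes a linear function. We therefore also want a measure of composition that depends only on the function.

We consider a normalized stream, so that the blocks map the unit sphere $S^n$ to itself, with $n=d-1\ge4$. In this section Jacobians are $n\times n$ maps between tangent spaces. For $x$ uniform on the sphere, define

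$$\deg F=\frac{\mathbb E_x\|DF(x)\|_F^2/n}{\operatorname{Var}F},\qquad \operatorname{Var}F=\mathbb E_x|F(x)-\mathbb E_xF|^2 .$$

If a fraction $w_k$ of the variance lies in spherical harmonics of degree $k$, then $\deg F=\sum_kw_k\,k(k+n-1)/n$. Hence at most a fraction $\deg F/k$ of the variance lies above degree $k$. In the other direction, any sum of compositions of $j$ quadratic maps has $\log\deg\le j\log4$, however many terms it contains. So $\log\deg F$ measures a depth that ensembling such maps cannot supply.

Call a block **$\kappa$-regular** if it is a bijection of the sphere and both it and its inverse are $\kappa$-Lipschitz. A Post-Norm block whose branch has sufficiently small norm and Lipschitz constant is $2$-regular. The condition excludes folds such as the coordinatewise absolute value, which is nonlinear and has zero strain.

**Theorem 5.** *Suppose the $L\le n$ blocks are independent, fully isotropic and $\kappa$-regular. For every fixed input and $u\ge1$, with probability at least $1-3e^{-u}$,*

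$$\operatorname{erank}(J)\cdot\log\deg F\le Cun,$$

*where $C$ depends only on $\kappa$.*

**Within this class, a network that keeps a fixed fraction of its rank is close to a polynomial of bounded degree.** The weights inside a block may be tied in any way that preserves isotropy. Appendix C proves the theorem and shows that the order $n$ is attained.

## 6 Training and Weight Sharing

Training couples the blocks, but only through the activations and gradients that pass between them. These vectors become further exempt directions in Theorem 1.

Call an optimizer **equivariant** if it updates each block from that block's weights and its history of inputs and output gradients, by a rule that commutes with rotations of the stream. SGD with momentum and weight decay is equivariant when the normalization gains are frozen. Adam is not.

**Theorem 6.** *Initialize the blocks independently and isotropically. Train them on fixed data with an equivariant optimizer, using any loss on the network output and any learning rates. Suppose training processes $N$ tokens, counted with repetition. Let $J$ and $A_\ell$ be the Jacobians of the trained network at a fixed input, and set $q=4N+t+1$ and $T=\sum_\ell\omega_q(A_\ell)$. For every $u\ge1$, with probability at least $1-e^{-u}$,*

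$$\operatorname{erank}(J)\le C\Big(N+t+\frac{ud}{T}\Big).$$

Stronger dependence can defeat the tradeoff.

**Theorem 7.** *Fix $\varepsilon\in(0,1/2)$. For arbitrarily large $L$ and infinitely many $n\ge L$, there is a network of $L$ blocks on $S^n$, each $6$-regular and repeating with period $O_\varepsilon(\log L)$, such that*

$$\operatorname{erank}(J)\ge(1-\varepsilon)n\ \text{ at almost every input},\qquad \log\deg F\ge c_\varepsilon L/\log L .$$

Conjugating all the blocks by one common Haar rotation makes each of them fully isotropic. The network then satisfies every hypothesis of Theorem 5 except independence.

The construction (Appendix D) reserves a small fraction of the stream as scratch space. It folds the other coordinates by passing them through this space, and it confines the contraction to the scratch coordinates. Independent isotropic blocks cannot agree on where the scratch space is.

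## 7 Related Work

The tradeoff, the branch-to-skip ratio and the comparison of normalization placements are due to Everett (2026). Her path decomposition builds on Veit et al. (2016), and Liu et al. (2026) find ensemble-like depth scaling in language models. Murray et al. (2022) study the tension between isometry and nonlinearity for entrywise activations. Fernando and Guitchounts (2026) measure the effective rank of cumulative Jacobians in language models, before and after training.

Pennington et al. (2017) and Tarnowski et al. (2019) compute infinite-width Jacobian spectra with free probability. The normalized variance of the spectrum is additive in that limit, which already suggests the order $d/L$ for identically distributed blocks. A large variance does not by itself bound the effective rank from above, since a few outliers can produce it.

Newman (1986) computes Lyapunov exponents of rotation-invariant products, and Haas et al. (2026) treat products with gates. At finite size, Hanin and Paouris (2021) control the singular values of Gaussian products through volumes of random frames, an idea we use in Appendix A.4. Hanin and Jiang (2025) extend their global law to independent entries. Theorem 1 allows arbitrary spectra and only partial invariance, so the frame volumes are no longer products of independent terms.

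Detecting spectral gaps through the action on square roots of densities goes back to Furstenberg (1963), and the affinity we use is a spherical function in the sense of Harish-Chandra. The closest technique is that of Bednarski et al. (2025). Building on work of Gorodetski and Kleptsyn, they use entropy along one-dimensional fibers of flag manifolds to obtain gaps under absolutely continuous noise at fixed dimension. Drogin (2026) obtains Lyapunov gaps with explicit dependence on the dimension. We use high-dimensional fibers, which provide both concentration and room to discard the exempt directions.

The conditioning of Haar matrices on adaptive products is standard in approximate message passing (Rangan et al., 2019). Our degree is a spherical form of the squared nonlinearity coefficient of Philipp and Carbonell (2018). The construction in Theorem 7 combines the iterated sawtooth of Telgarsky (2016) with the extra coordinate that makes the Hénon map invertible.

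## 8 Discussion

For the standard blocks of Section 4, design choices determine how quickly the mean path order grows with depth. They cannot give a better order of rank at a given path order. Pre-Norm and Post-Norm both meet this limit up to constants in the ranges of Corollary 4. In rank and path order, $L$ Pre-Norm blocks behave like a number of Post-Norm blocks of order $\log L$.

Parameter count enters through the width of the stream. Widening the hidden layer can improve the rank by at most a constant factor over these benchmarks, whereas widening the stream raises the limit proportionally. A design that does better must violate a hypothesis, and Theorem 7 shows that coordinating the blocks across depth is one way to do so.

## 9 Limitations and Future Work

Our constants are not optimized, so the results give orders of magnitude and do not predict measured rank curves. Isotropy excludes general non-Gaussian entrywise initializations and trained normalization gains.

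The statements about attention and training are informative only when the number of tokens is small compared with the width. They concern one token's own Jacobian. Theorem 5 requires a normalized stream and global invertibility, so it does not cover Pre-Norm or large branches. Theorem 7 is an existence result, and we do not know whether such networks train well. It also remains open whether long training finds comparable coordination.

## 10 Conclusion

We have shown that independent isotropic blocks lose effective rank at least in inverse proportion to their total strain, at every width and depth. Under the conditions of Sections 4 and 5, long gradient paths and high polynomial degree each require strain. This proves the tradeoff between rank and composition for these initializations, while the weight-sharing construction shows that depth alone does not impose it.

## A The Rank Law: Derivations

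Let $B$ be positive definite on $\mathbb R^n$, with eigenvalues $b_i$, and set

$$D(B)=\min_a\sum_i\min\{1,(\log b_i-a)^2\}.$$

We write $P_V$ for the orthogonal projection onto a subspace $V$, and $B_V$ for the compression of $B$ to $V$. Cauchy interlacing gives

$$D(B_V)\le D(B),\qquad D\big((A^\top A)_Y\big)\ge d\,\omega_q(A)\quad\text{if }\operatorname{codim}Y\le2q. \tag{1}$$

Indeed, for each $a$, every eigenvalue in the smaller sum can be matched with a distinct eigenvalue in the larger sum that lies on the same side of $e^a$ and at least as far from it.

### A.1 How a matrix turns a subspace

Let $H$ be $\log B-aI$ with its eigenvalues clipped to $[-1,1]$, where $a$ is chosen by continuity so that $\operatorname{tr}H=0$. Then $\|H\|\le1$ and $\|H\|_F^2\ge D(B)$. Define

$$\xi(V)=\|(I-P_V)HP_V\|_F^2,\qquad \gamma(B,V)=\|(I-P_V)P_{BV}\|_F^2 .$$

**Lemma 8.** *For every subspace $V$:*

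- *(a) $\operatorname{tr}H(P_{B^sV}-P_V)\ge\frac25\xi(V)$ for $s\ge\frac12$;*
- *(b) $\gamma(B,V)\ge\xi(V)/50$;*
- *(c) $\gamma(B,V)\le22D(B)$.*

*Proof.* (a) Work in an eigenbasis of $B$. For diagonal $M$, the projection $P$ onto $e^{zM}V$ satisfies $\dot P=(I-P)MP+PM(I-P)$. Hence

$$\frac{d}{dz}\operatorname{tr}HP=\sum_{i,j}P_{ij}^2(H_i-H_j)(M_i-M_j).$$

First take $M=H$, for which the derivative is $2\xi$. Write $H$ in blocks relative to $P$. Then

$$\dot\xi=2\langle H_{22}H_{21}-H_{21}H_{11},H_{21}\rangle\ge-4\xi .$$

So over $0\le z\le\frac12$ the trace gains at least $\frac12(1-e^{-2})\xi(V)\ge\frac25\xi(V)$.

Next flow for unit time with $M=s\log B-H/2$, which ends at $B^sV$. Both $M$ and $H$ are nondecreasing functions of $B$, so the trace does not decrease.

(b) Relative to $P_V$, the diagonal blocks of $P_{BV}-P_V$ each have trace norm $\gamma$. Its off-diagonal blocks have Frobenius norm at most $\sqrt\gamma$. Part (a) gives $\frac25\xi\le2\gamma+2\sqrt{\xi\gamma}$, which forces $\gamma\ge\xi/50$.

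(c) Rescale $B$ so that $a=0$ attains the minimum in $D(B)$. Form $B'$ by replacing the $k$ eigenvalues with $|\log b_i|>1$ by one. The spaces $BV$ and $B'V$ share a subspace of codimension at most $k$. Therefore

$$\gamma(B,V)\le k+\gamma(B',V)\le k+e^2\|B'-I\|_F^2\le k+22\|\log B'\|_F^2\le22D(B).\qquad\square$$

### A.2 Random subspaces

For $n\ge3$, Haar measure on $SO(n)$ satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le\frac Cn\mathbb E|\nabla f|^2$ in the Frobenius metric (Meckes, 2019, Chapter 5). Let $V$ be uniform among $j$-dimensional subspaces. Herbst's argument gives

$$\mathbb Ee^{\lambda\operatorname{tr}HP_V}\le e^{C\lambda^2\|H\|_F^2/n}\qquad(\lambda\in\mathbb R). \tag{2}$$

If $\psi\ge0$ is a $2$-Lipschitz function of $P_V$, we also have

$$\mathbb Ee^{-\lambda\psi^2}\le e^{-c\lambda\mathbb E\psi^2}\qquad(0\le\lambda\le n). \tag{3}$$

To see this, put $\Phi(\lambda)=-\log\mathbb Ee^{-\lambda\psi^2}$ and apply the log-Sobolev inequality to $e^{-\lambda\psi^2/2}$. It gives $\Phi-\lambda\Phi'\le C\lambda^2\Phi'/n$. Thus $\Phi(\lambda)(1+C\lambda/n)/\lambda$ is nondecreasing, and its limit at zero is $\mathbb E\psi^2$.

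The function $\sqrt\xi$ is $2$-Lipschitz, and $\mathbb E\xi=\frac{j(n-j)}{(n-1)(n+2)}\|H\|_F^2$. For $j\le n/2$ and $0\le\lambda\le n$, Eq. (3) therefore gives

$$\mathbb Ee^{-\lambda\xi(V)}\le\exp\big(-c\lambda\tfrac jn\|H\|_F^2\big). \tag{4}$$

**Lemma 9 (compression).** *Let $n\ge6$, and let $X$ be a uniform subspace of dimension at least $2j$. For $0\le\lambda\le n$,*

$$\mathbb Ee^{-\lambda D(B_X)}\le\exp\big(-c\lambda(j/n)^2D(B)\big).$$

*Proof.* By (1), we may assume $X=V_1\oplus V_2$, with orthogonal uniform summands of dimension $j$. The matrix $P_XP_{BV_1}P_X$ is a positive contraction with range in $B_XV_1=P_XBV_1$. It is therefore at most the projection onto that space. Lemma 8(c), applied inside $X$, gives

$$22D(B_X)\ge\operatorname{tr}(P_{V_2}P_{B_XV_1})\ge\|P_{BV_1}P_{V_2}\|_F^2 .$$

Given $V_1$, the right side has mean $\frac j{n-j}\gamma(B,V_1)\ge\frac j{50n}\xi(V_1)$. Apply (3) to $V_2$ inside $V_1^\perp$, and then (4) to $V_1$. $\square$

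For finite measures $\mu,\nu$, write $\operatorname{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. By Cauchy–Schwarz, pushing both measures forward under the same map cannot decrease it.

**Lemma 10 (affinity).** *Let $n\ge6$ and $n/3\le j\le n/2$. Let $\mu$ be the law of a uniform $j$-dimensional subspace $V$, and $\nu$ the law of $B^{-1/2}V$. Then $\operatorname{aff}(\mu,\nu)\le e^{-cnD(B)}$.*

*Proof.* Let $f(V)=\theta n\operatorname{tr}HP_V$ with $0<\theta\le1$. Lemma 8(a), applied to $B^{-1}$ and $-H$, gives $f(B^{-1/2}V)\le f(V)-\frac25\theta n\xi(V)$. Two applications of Cauchy–Schwarz give

$$\operatorname{aff}(\mu,\nu)^2\le\int e^{-f}d\mu\int e^fd\nu\le\mathbb Ee^{-f}\,\big(\mathbb Ee^{2f}\big)^{1/2}\big(\mathbb Ee^{-\frac45\theta n\xi}\big)^{1/2}.$$

By (2) and (4), this is at most $\exp\big((C\theta^2-c\theta)n\|H\|_F^2\big)$. Take $\theta$ to be a small constant. $\square$

### A.3 Contraction across one block

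For an invertible $A$, and subspaces $V\subset W$ of dimensions $r$ and $2r$, define

$$Z_A(V,W)=\frac{\det(A^\top A)_W}{\big(\det(A^\top A)_V\big)^2}.$$

We use two facts. Volumes multiply, so $Z_{A'A}(V,W)=Z_{A'}(AV,AW)\,Z_A(V,W)$. Also, if $V'$ is a uniform $r$-dimensional subspace of $AW$, then $A^{-1}V'$ has density $Z_A(\cdot,W)^{r/2}$ with respect to the uniform law on such subspaces of $W$. This is the matrix angular central Gaussian density (Chikuse, 1990).

**Proposition 11.** *In Theorem 1, suppose the $A_\ell$ are invertible, and let $J$ denote the product. For $4(q+1)\le r\le d/2$ and an independent uniform pair $V\subset W$,*

$$\mathbb E\,Z_J(V,W)^{r/4}\le e^{-cr^3T/d}.$$

*Proof.* Set $f_L=1$ and $E_{L+1}=\{0\}$, and define recursively

$$f_{\ell-1}(V,W)=\mathbb E_{U_\ell}\Big[Z_{A_\ell U_\ell}(V,W)^{r/4}f_\ell(A_\ell U_\ell V,A_\ell U_\ell W)\Big].$$

Then $f_0(V,W)=\mathbb E_JZ_J(V,W)^{r/4}$. Each $f_{\ell-1}$ is bounded, positive, and invariant under orthogonal maps that fix $E_\ell$ pointwise. Let

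$$\|f\|_*=\sup_W\big(\mathbb E_{V\subset W}f(V,W)^2\big)^{1/2}.$$

It suffices to prove that $\|f_{\ell-1}\|_*\le e^{-cr^3\omega_q(A_\ell)/d}\|f_\ell\|_*$.

Fix $W$, and write $A=A_\ell$, $U=U_\ell$, $M=AU$ and $B=A^\top A$. On the $r$-dimensional subspaces of $W$, define the measures

$$d\mu=f_{\ell-1}(V,W)^2\,dV,\qquad d\nu_U=Z_M(V,W)^{r/2}f_\ell(MV,MW)^2\,dV .$$

By the recursion, the total mass of $\mu$ is $|\mu|=\mathbb E_U\operatorname{aff}(\mu,\nu_U)$. By the density formula, $M$ pushes $\nu_U$ forward to $f_\ell(V',MW)^2\,dV'$. In particular $|\nu_U|\le\|f_\ell\|_*^2$.

We now remove the exempt directions. Put

$$Y=E_\ell^\perp\cap A^{-1}E_{\ell+1}^\perp,\qquad X=W\cap U^{-1}Y .$$

The space $Y$ has codimension at most $2q$, so $\dim X=2r-k$ with $k\le2q\le r/2$. For almost every $V$, the intersection $V\cap X$ has dimension $r-k$.

Since $X\subset W\cap E_\ell^\perp$, the measure $\mu$ is invariant under the orthogonal group of $X$. So under $\mu/|\mu|$, the space $V\cap X$ is uniform in $X$. Likewise $MX\subset MW\cap E_{\ell+1}^\perp$, so under $\nu_U/|\nu_U|$, the space $M(V\cap X)$ is uniform in $MX$.

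On $X$, the map $M$ is $(U^\top BU)_X^{1/2}$ followed by an isometry. Push both measures forward under $V\mapsto V\cap X$ and apply Lemma 10:

$$\operatorname{aff}(\mu,\nu_U)\le|\mu|^{1/2}\,\|f_\ell\|_*\;e^{-crD(B_{UX})}.$$

Finally, the law of $UX=UW\cap Y$ is invariant under the orthogonal group of $Y$. Given its dimension, which is at least $3r/2$, it is therefore uniform in $Y$. Lemma 9 with $j=\lceil r/2\rceil$, followed by (1), gives

$$\mathbb E_Ue^{-crD(B_{UX})}\le e^{-c'r^3D(B_Y)/d^2}\le e^{-c'r^3\omega_q(A)/d}.$$

Average over $U$, divide by $|\mu|^{1/2}$, and take the supremum over $W$. $\square$

### A.4 Proof of Theorem 1

Assume first that the $A_\ell$ are invertible. Let $e_k$ be the $k$th elementary symmetric polynomial in the squared singular values of $J$. For fixed $J$ and a uniform $k$-dimensional $V$, we claim

$$\log\frac{e_k}{\binom dk}-2k\;\le\;\mathbb E_V\log\det(J^\top J)_V\;\le\;\log\frac{e_k}{\binom dk}. \tag{5}$$

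By Cauchy–Binet, $\det(J^\top J)_V/e_k$ is a convex combination of the squared $k\times k$ minors of a uniform orthonormal frame. Each has mean $1/\binom dk$, so Jensen's inequality gives the upper bound.

Each squared minor has the law of $\det(G_1)^2/\det(G^\top G)$, where $G$ is a $d\times k$ standard Gaussian matrix and $G_1$ is its top square block. We have $\mathbb E\det G^\top G=k!\binom dk$. We also have $\mathbb E\log\det(G_1)^2=\sum_{i\le k}\mathbb E\log\chi_i^2\ge\log k!-2k$. Concavity of the logarithm now gives the lower bound.

Let $S=\sum_is_i(J)$. Then $e_{2r}\ge s_{2r}^{4r}$, $\;e_r\le(S^r/r!)^2\le(eS/r)^{2r}$, and $\binom d{2r}\le\binom dr^2$. By Jensen's inequality and (5),

$$\mathbb E_{V,W}Z_J^{r/4}\ge e^{-r^2}\big(e_{2r}/e_r^2\big)^{r/4}\ge e^{-2r^2}(rp_{2r})^{r^2}.$$

Proposition 11 therefore gives

$$\mathbb E\,(rp_{2r})^{r^2}\le\exp(2r^2-cr^3T/d),\qquad 4(q+1)\le r\le d/2. \tag{6}$$

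Now allow singular factors. If one has rank at most $2q$, the theorem is immediate. Otherwise replace the zero singular values of each factor by $\delta,\delta^2,\dots$ and let $\delta\to0$. The strains converge, and Fatou's lemma preserves (6), with $p_i=0$ when $J=0$.

We may assume $T>0$. Take $r=4(q+1)+\lceil5ud/(cT)\rceil$, with $c$ from (6), and put $j=2^ir$ for $i\ge0$. When $2j\le d$, Markov's inequality gives

$$\Pr\big(jp_{2j}>2^{-i}\big)\le\exp\big(j^2(2+i-5u2^i)\big)\le2^{-i-1}e^{-u}.$$

So with probability at least $1-e^{-u}$, each index range $(2j,4j]$ carries mass at most $2^{1-i}$. Group the indices into these ranges and $[1,2r]$. The entropy of the group masses is at most $C$. The average entropy within a group is at most $\log(2r)+\sum_i2^{1-i}\,i\log2$. Hence $\operatorname{erank}(J)\le Cr$. $\square$

### A.5 Proof of Theorems 2 and 6

Replace each block $g_\ell$ by $O_\ell g_\ell O_\ell^\top$, where the $O_\ell$ are independent and uniform on the orthogonal matrices that fix the all-ones vector. This does not change the law of the network. With $O_0=I$, the matrices $R_\ell=O_\ell^\top O_{\ell-1}$ are again independent and uniform, and the network is

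$$O_L\circ g_L\circ R_L\circ\cdots\circ g_1\circ R_1 .$$

Condition on the $g_\ell$. Suppose a computation accesses the $R_\ell$ only through adaptively chosen products $R_\ell x$ and $R_\ell^\top y$. Given all the answers, we can write $R_\ell=R_\ell^0U_\ell$ with $R_\ell^0$ determined. The $U_\ell$ are independent, and each is uniform on the orthogonal matrices that fix the all-ones vector, the queried vectors $x$, and the answers $R_\ell^\top y$. This follows by induction on the queries: each concerns one matrix, and a Haar element conditioned on the image of a vector is uniform on a coset of its stabilizer.

A forward pass makes $t$ queries to each $R_\ell$ and determines all the derivatives of the $g_\ell$. Up to a final rotation, $J$ is then a product as in Theorem 1, with $q=t+1$. Its factors have the same singular values as the block Jacobians. This proves Theorem 2.

For Theorem 6, equivariance lets us train each $g_\ell$ in its own frame while the $R_\ell$ stay fixed. A training token needs one query to each $R_\ell$ for the forward pass and one for the backward pass. Since $O_L^\top=R_L\cdots R_1$, two more suffice to convert the output and the loss gradient between frames. The same argument then applies with $q=4N+t+1$. $\square$

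## B Path Order: Derivations

### B.1 Proof of Theorem 3

Constants here depend on $K$. We may assume that $d$ is large and that $q=t+1$ is a small fraction of $d$, since otherwise the bound exceeds $d$.

Condition on the earlier blocks and on $\phi_\ell$, and suppose block $\ell$ is standard and $K$-spread. In an eigenbasis of $M_\ell^\top M_\ell$, with eigenvalues $\lambda_i\le K\rho^2$, its Jacobian before any final normalization has the law of

$$A=I+G\operatorname{diag}(\sqrt{\lambda_i}),$$

where $G$ has independent $\mathcal N(0,1/d)$ entries. Let $B=A^\top A$ and $\Gamma=\sum_{i\ne j}B_{ij}^2$. Since $\mathbb EB_{ij}^2=(\lambda_i+\lambda_j+\lambda_i\lambda_j)/d$,

$$\mathbb E\Gamma\ge2(d-1)\rho^2+(d-K)\rho^4\ge\tfrac d2\rho^2(1+\rho^2).$$

Gaussian hypercontractivity gives $\mathbb E\Gamma^2\le81(\mathbb E\Gamma)^2$, and $\Pr(\|G\|>3)\le e^{-d/2}$. So at least half of $\mathbb E\Gamma$ comes from the event $\|G\|\le3$. On this event $\|B\|\le C(1+\rho^2)$, and the spectrum of $B$ has squared diameter at most $C\rho^2(1+\rho^2)$.

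For $b,b'\in(0,\|B\|]$ we have $|b-b'|\le\|B\|\min\{1,|\log(b/b')|\}$. Also $\|B-e^aI\|_F^2\ge\Gamma$ for every $a$, and the minimizing $e^a$ can be taken within the range of the spectrum. On the same event, therefore,

$$\|B\|^2\,d\,\omega_{q+1}(A)\ge\Gamma-Cq\rho^2(1+\rho^2).$$

A final normalization multiplies $A$ by a scalar and a projection of corank at most two. Interlacing then gives $\omega_q(A_\ell)\ge\omega_{q+1}(A)$. Hence the conditional mean of $\omega_q(A_\ell)$ is at least $c\rho_\ell^2/(1+\rho_\ell^2)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{c\bar k-T}\le1$. So $T\ge c\bar k-u$ with probability at least $1-e^{-u}$. If $c\bar k\ge2u$, Theorem 2 finishes the proof. Otherwise the claimed bound exceeds $d$. $\square$

### B.2 A lower bound on the rank

**Lemma 12.** *Let $A_\ell$ be adapted random $d\times d$ matrices, and set $\Sigma_0=I$ and $\Sigma_\ell=A_\ell\Sigma_{\ell-1}A_\ell^\top$. Write $A_\ell^\top A_\ell=\bar B_\ell+N_\ell$, where $\bar B_\ell$ is the conditional mean given the past. Suppose there are constants $\eta_\ell,\epsilon_\ell\ge0$ such that, for all unit vectors $v,w$,*

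$$\bar B_\ell\preceq I,\qquad\mathbb E[(v^\top N_\ell w)^2\mid\text{past}]\le\eta_\ell/d,\qquad\operatorname{tr}\big((I-\bar B_\ell)\Sigma_{\ell-1}\big)\le\epsilon_\ell\|\Sigma_{\ell-1}\|.$$

*Put $k=1+\sum\eta_\ell$ and $\epsilon=\sum\epsilon_\ell$. Then $\operatorname{erank}(A_L\cdots A_1)\ge d/(12uk)$, except with probability at most $1/u+8k/d+16\epsilon\sqrt{k/d}$.*

*Proof.* We may assume $k\le d$. Let $x_\ell=\operatorname{tr}\Sigma_\ell/d$ and $y_\ell=\operatorname{tr}\Sigma_\ell^2/d$. Expanding in an eigenbasis of $\Sigma_{\ell-1}$ gives

$$\mathbb Ex_\ell^2\le\big(1+\tfrac{\eta_\ell}d\big)\mathbb Ex_{\ell-1}^2,\qquad\mathbb Ey_\ell\le\mathbb Ey_{\ell-1}+\eta_\ell\mathbb Ex_{\ell-1}^2,\qquad\mathbb Ex_\ell\ge\mathbb Ex_{\ell-1}-\epsilon_\ell\sqrt{\mathbb Ey_{\ell-1}/d}.$$

Hence $\mathbb Ey_L\le3k$ and $\mathbb E(x_L-1)^2\le2k/d+4\epsilon\sqrt{k/d}$. By the inequalities of Jensen and Hölder,

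$$\operatorname{erank}\ge\frac{(\sum s_i)^2}{\sum s_i^2}\ge\frac{(\sum s_i^2)^2}{\sum s_i^4}=\frac{dx_L^2}{y_L}.$$

Apply Markov's inequality to the events $y_L>3uk$ and $x_L<1/2$. $\square$

For fully isotropic blocks on $S^n$, we apply the lemma on tangent spaces, after rescaling each $A_\ell$ so that $\|A_\ell\|_F^2=n$. Rotation invariance gives $\bar B_\ell=I$, so we can take

$$\epsilon_\ell=0,\qquad\eta_\ell=2\,\mathbb E\|A_\ell\|^4. \tag{7}$$

### B.3 Proof of Corollary 4

Let $b=\beta\alpha^2$, and let constants depend on $b$. The feature map is $\phi(h)=b\sqrt{d/m}\,\mathrm{ReLU}(W_{\rm up}\hat h)$, where $\hat h$ is the normalized stream and $W_{\rm up}$ has $\mathcal N(0,1/d)$ entries.

The activation mask depends only on $W_{\rm up}\hat h$, which is independent of the restriction of $W_{\rm up}$ to $h^\perp$. Standard Gaussian bounds show that, with probability $1-Ce^{-cd}$, a given block is $K$-spread for an absolute $K$ and has $\rho_\ell^2\asymp d/|h_{\ell-1}|^2$.

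*Post-Norm.* Here $\rho_\ell^2\asymp1$ on this event. Markov's inequality for the number of failing blocks gives $\bar k\ge cL$ with probability $1-Ce^{-cd}$. Theorem 3 then gives the upper bound.

The rescaled tangent Jacobian has norm at most $C$ with probability $1-Ce^{-cd}$, and at most $\sqrt d$ always. So $\eta_\ell\le C$ in (7), and Lemma 12 gives the lower bound for $L\le cd$. For larger $L$, use $\operatorname{erank}(J)\ge1$.

*Pre-Norm.* The increments of the stream are $\sqrt{v_\ell}$ times independent standard Gaussian vectors. The variances are $v_\ell=b^2|\mathrm{ReLU}(z_\ell)|^2/m$, for independent standard Gaussian $z_\ell$. So for each $\ell$, we have $|h_{\ell-1}|^2\asymp d\ell$ with probability $1-Ce^{-cd}$. Markov's inequality for the sum of $1/\ell$ over failing blocks gives $\bar k\ge c\log L$ with probability $1-Ce^{-cd}$. Theorem 3 gives the upper bound at every depth.

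For the lower bound, put $\sigma^2=b^2d/(2|h_{\ell-1}|^2)$. Given the past, $A_\ell^\top A_\ell$ has mean $I+\sigma^2P_{h^\perp}$. For unit $v,w$, the variance of $A_\ell v\cdot A_\ell w$ is at most $C\sigma^2(1+\sigma^2)/d$. To check this, first average over $W_{\rm down}$, and then use that $M_\ell v\cdot M_\ell w$ is a sum of $m\ge d$ independent terms.

After dividing $A_\ell$ by $\sqrt{1+\sigma^2}$, Lemma 12 applies with $\eta_\ell=\epsilon_\ell=C/\ell$, provided we replace $A_\ell$ by $I$ whenever $|h_{\ell-1}|^2<cd\ell$. A replacement occurs with probability at most $CLe^{-cd}$. The total failure probability is at most

$$1/u+C(\log L)^{3/2}/\sqrt d+CLe^{-cd},$$

which is below $0.01$ for a large constant $u$ and $\log L\le cd^{1/3}$. $\square$

## C Polynomial Degree: Derivations

Constants in this appendix depend on $\kappa$. For a bi-Lipschitz bijection $g$ of $S^n$, define the functions

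$$\zeta=\tfrac2n\log|\det Dg|,\qquad\tau=\log\big(\|Dg\|_F^2/n\big)-\zeta\ge0 .$$

If $g$ is $\kappa$-regular, the logarithms of its singular values are bounded. Both $\tau$ and $\omega_0(Dg)$ are then comparable to their variance, so $\tau\asymp\omega_0(Dg)$.

### C.1 One block

Let $\mu=\mathbb E_xg$ and $v=\operatorname{Var}g=1-|\mu|^2$. The function $y\mapsto\big(\sqrt v/(1-\mu\cdot y)\big)^n$ is the Jacobian determinant of a Möbius transformation of the sphere, so it has mean one. Set

$$w=\mu\cdot(g-\mu)/v,\qquad Y=\zeta-\log v-2\log(1-w).$$

Then $\mathbb E_xw=0$, and a change of variables gives $\mathbb E_xe^{nY/2}=1$. Two applications of Jensen's inequality give the maximum-entropy bound

$$\log\operatorname{Var}g\ge\mathbb E_x\zeta. \tag{8}$$

**Lemma 13.** *If $g$ is $\kappa$-regular, then*

$$\log\mathbb E_xe^{\zeta+\tau}+\log\mathbb E_xe^{-\zeta}\le C\big(\mathbb E_x\omega_0(Dg)+1/n\big).$$

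*Proof.* By (8), $v\ge\kappa^{-2}$. Hence $1-w\in[\frac12,2\kappa^2]$, and $\zeta$, $\tau$ and $Y$ are bounded.

The Poincaré inequality on the sphere gives $\mathbb Ew^2\le C/n$. It also gives $v\le\mathbb Ee^{\zeta+\tau}$, so

$$1\le\mathbb E\big[e^{Y+\tau}(1-w)^2\big]\le\mathbb Ee^Y+C\,\mathbb E\big(\tau+|Yw|+w^2\big),$$

where we used $\mathbb Ew=0$. Since $n\ge4$, we have $\mathbb Ee^{2Y}\le1$. Therefore

$$c\,\mathbb EY^2\le\mathbb E(e^Y-1)^2\le2(1-\mathbb Ee^Y)\le C\,\mathbb E\big(\tau+|Yw|+w^2\big).$$

Absorbing the mixed term gives $\mathbb EY^2\le C(\mathbb E\tau+1/n)$. The same bound follows for $\operatorname{Var}\zeta$. By boundedness, the left side of the lemma is at most $C(\mathbb E\tau+\operatorname{Var}\zeta)$. $\square$

### C.2 Proof of Theorem 5

As in A.5, write the network, up to a final rotation, as $g_LR_L\cdots g_1R_1$ with independent Haar $R_\ell$. Condition on the $g_\ell$, and let $\bar T=\sum_\ell\mathbb E_x\omega_0(Dg_\ell)$.

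Along one forward pass, the blocks are evaluated at independent uniform points. Given these points, their tangent Jacobians are separated by independent Haar elements of $O(n)$. The realized strain $T=\sum_\ell\omega_0(A_\ell)$ satisfies $\mathbb Ee^{\bar T/2-T}\le1$, and Theorem 1 applies with $q=0$. So with probability at least $1-2e^{-u}$,

$$T\ge\bar T/2-u,\qquad\operatorname{erank}(J)\le C(1+un/T).$$

The same representation gives

$$\mathbb E\|J\|_F^2/n=\prod_\ell\mathbb E_xe^{\zeta_\ell+\tau_\ell},\qquad\mathbb E|\det J|^{-2/n}=\prod_\ell\mathbb E_xe^{-\zeta_\ell}.$$

Eq. (8), applied to $F$, gives $1/\operatorname{Var}F\le\mathbb E_x|\det DF|^{-2/n}$. Cauchy–Schwarz and Lemma 13 then give $\mathbb E\sqrt{\deg F}\le e^{C(\bar T+L/n)}$. Since $L\le n$, we have $\log\deg F\le C(\bar T+u)$ with probability at least $1-e^{-u}$.

If $\bar T\le4u$, combine this with $\operatorname{erank}(J)\le n$. Otherwise $T\ge\bar T/4$, and the product in the theorem is at most $C(\bar T+un)\le C'un$. $\square$

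### C.3 The order is attained

Let $n$ be odd and large, and view the sphere inside $\mathbb C^{(n+1)/2}$. Take the blocks to be independent Haar conjugates of the twist $z_j\mapsto z_je^{i\arctan(n|z_j|^2)}$.

This map preserves volume, and its derivative shears each complex coordinate by a bounded amount. On average a constant fraction of the shears are bounded below, so $\mathbb E_x\tau\ge c$. For a unit tangent vector $e$,

$$\mathbb E\log|Je|^2\ge L(\mathbb E_x\tau-C/n)\ge cL .$$

Since $\operatorname{Var}F=1$, Jensen's inequality gives $\mathbb E\log\deg F\ge cL$. We always have $\log\deg F\le CL$, so $\log\deg F\ge c'L$ with probability bounded below. Lemma 12 and (7) give $\operatorname{erank}(J)\ge c''n/L$ with probability as close to one as we wish, for small enough $c''$. The product therefore has order $n$ with probability bounded below.

## D Weight Sharing: Proof of Theorem 7

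We first work in $\mathbb R^n$. Let $p=\lceil2/\varepsilon\rceil$, let $p+1$ divide $n$, and split the coordinates into groups $(x_1,\dots,x_p,y)$. Every operation below acts on all groups in parallel.

Let $\sigma$ be a triangle wave with slopes $\pm1$, $|\sigma|\le1$ and $\sigma(0)=0$. Given a large integer $k$, choose a power of two $b\in(\varepsilon/(8k),\varepsilon/(4k)]$. Step $i$ is the map

$$(x_i,y)\mapsto\big(2\sigma(x_i)+by,\;-bx_i\big).$$

It consists of four operations: multiply $y$ by $b$, add $2\sigma(x_i)$ to $y$, rotate the $(x_i,y)$ plane by a right angle, and multiply $y$ by $b$ again. Split each multiplication into halvings, and split the shear and the rotation into four equal parts each. This writes the step as $8+2\log_2(1/b)$ residual blocks $h+f(h)$, where each $f$ is $\frac12$-Lipschitz and $f(0)=0$.

A round applies steps $1,\dots,p$ in order, and the network $F$ repeats the round $k$ times. Its depth is $L\asymp_\varepsilon k\log k$. One round has the form

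$$h\mapsto(2\sigma(x),0)+Qh,$$

where $Q$ has one nonzero entry in each row and column, and $\|Q\|\le b$. Consequently $|F(h)|\le4\sqrt n+|h|$.

Almost everywhere, $2^{-k}DF$ is within $(1+b/2)^k-1\le bk$, in operator norm, of a diagonal matrix with entries $\pm1$ on the $x$ coordinates and $0$ on the $y$ coordinates. Thus

$$\operatorname{erank}(DF)\ge\frac{\sum_is_i}{s_1}\ge\frac{np}{p+1}\cdot\frac{1-bk}{1+bk}\ge(1-\varepsilon)n,\qquad\|DF\|_F^2\ge c\,4^kn .$$

Now identify $\mathbb R^n\cup\{\infty\}$ with $S^n$ by stereographic projection, scaled so that the spherical metric is $2\sqrt n\,|dh|/(n+|h|^2)$. This multiplies the derivative of a map $g$ by the scalar $(n+|h|^2)/(n+|g(h)|^2)$, so the effective rank is unchanged.

For a single block the scalar lies in $[4/9,4]$, so each block is $6$-regular. For the whole network it is at least $1/33$. A map into the unit sphere has variance at most one, so $\deg F\ge c\,4^k$. Hence $\log\deg F\ge c_\varepsilon L/\log L$ for large $k$. $\square$
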